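# Gaussian White Noise Models: Chi-Square Bounds for All Linear Hypotheses about a Monotone Function

Claude

*Autonomous unpublished manuscript*

Wellner identified the likelihood ratio statistic for the value at one point of a monotone function observed in Gaussian white noise. We treat hypotheses that fix its integrals against $k$ arbitrary finite signed measures. In the canonical model, for compactly supported measures, the integer and exponential moments of the statistic are at most those of $\chi^2_k$, and these bounds are best possible. For $\alpha<1/10$, the chi-square test of nominal level $\alpha$ has size at most $\alpha+\alpha^3$ if $k=1$, and at most $\alpha+C_k\alpha^2\log(1/\alpha)$ in general. The size bounds also hold in the small noise limit for functions whose derivative is positive and Hölder continuous of order greater than $1/2$, uniformly over all measures on a fixed interior interval. The exponent $1/2$ cannot be lowered. The proofs rest on a finite-sample inequality for Gaussian means under an arbitrary convex constraint.

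## 1. Introduction

Suppose that

$$dX(t)=f_0(t)\,dt+\sigma\,dW(t), \tag{1.1}$$

where $W$ is two-sided Brownian motion, $\sigma$ is known and $f_0$ is nondecreasing. In the canonical case $X(t)=W(t)+t^2$, Theorem 5.1 of Wellner [18] shows that the likelihood ratio statistic for the hypothesis $f(0)=0$ is $\mathbb D=\int(\hat f^2-\hat f_0^2)$. Here $\hat f$ and $\hat f_0$ are the unconstrained and constrained maximum likelihood estimators.

We replace the point hypothesis by

$$H_0:\ Lf=\theta,\qquad Lf=\Big(\int f\,d\mu_1,\dots,\int f\,d\mu_k\Big),$$

for finite signed Borel measures $\mu_j$. This covers values, increments, averages at any bandwidth, fractional integrals, and integrals against singular measures. The null law now depends on $L$. Our aim is to show that one calibration serves for every $L$.

Let $x_{k,\alpha}$ be the upper $\alpha$ point of $\chi_k^2$. We say that a random variable $V\ge0$ satisfies the *Wilks inequalities of order $k$* if

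$$E\psi(V)\le E\psi(\chi^2_k)\quad\text{whenever $\psi'$ is nonnegative, nondecreasing and convex on }[0,\infty), \tag{1.2}$$

$$P(V>x+k/2)\le P(\chi_k^2>x)\quad\text{for all }x, \tag{1.3}$$

$$P(V>x_{k,\alpha})\le\alpha+e_k(\alpha)\quad\text{for }0<\alpha<1/10. \tag{1.4}$$

Here $e_1(\alpha)=\alpha^3$. For $k\ge2$, $e_k(\alpha)=C_k\alpha^2\log(1/\alpha)$, with a constant $C_k$, fixed in Section 4, that depends only on $k$. Inequality (1.2) includes all positive integer moments and $Ee^{sV}$ for $s>0$.

The main results are Theorems 6.1 and 6.2. In the canonical model, the null likelihood ratio statistic satisfies (1.2)–(1.4) for all compactly supported measures. On $[-1,1]$, suppose that $f_0'$ is positive and Hölder of order $\beta>1/2$. Then the statistic satisfies the same inequalities up to a remainder whose mean tends to zero with $\sigma$, uniformly over all measures on a fixed interior interval. For example, under these conditions the critical value $3.85$ gives asymptotic coverage of at least 95% for every such functional. When $L$ is evaluation at one point, the law of $\mathbb D$ remains the more precise calibration.

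Section 2 reviews earlier work. Section 3 treats estimation under linear constraints and extends Wellner's formula. Section 4 proves the Wilks inequalities, with no smoothness assumption, when $\theta$ is the mean of $L\hat f$. Section 5 supplies the means of moving from this value to $Lf_0$. Section 6 proves the main results and their sharpness, and Section 7 lists some questions.

## 2. Likelihood ratio tests under shape constraints; some earlier results

Banerjee and Wellner [2] proved that $\mathbb D$ is the limit of the likelihood ratio statistic for a point hypothesis with current status data. Banerjee [1] extended this to monotone response models, and Groeneboom and Jongbloed [10] treated monotone densities. Doss [5], [6] studied point hypotheses for concave regression and for monotone treatment effect curves. At the other extreme, the theory of Murphy and van der Vaart [16] gives chi-square limits for functionals estimable at the parametric rate. These results treat one type of functional at a time. We know of no earlier calibration that is uniform over all linear functionals.

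For Gaussian means under convex constraints, Han, Sen and Shen [12] obtained normal approximations for tests that specify the whole mean. Batlle, Patil, Stanley, Owhadi and Kuusela [3] showed that chi-square calibration at the true value of a linear functional can fail. Theorem 4.1 shows that it very nearly holds at the mean of the estimated value, for every convex constraint.

Our main tool is the stochastic localization of Eldan [7]. Klartag [14] used it to write a Gaussian law as a mixture of low-rank Gaussian laws, in connection with the waist inequality of Gromov [11]. Steering the localization so that it preserves a given expectation is also a known device; see Eldan, Koehler and Zeitouni [8] and the survey [15]. Lemma 4.1 is a version of these constructions, and we include a proof. We also use a correlation inequality of Hu [13]. The bound on the bias in Lemma 5.2 follows the localization and symmetry argument of Dai, Song, Barber and Raskutti [4]. We need, in addition, a bound on the derivative of the bias.

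## 3. Monotone function estimation under linear constraints

### 3.1. General $f_0$ on $[-c,c]$

Observe (1.1) on $[-c,c]$, with $f_0$ bounded, and let the $\mu_j$ be supported in $(-c,c)$. Let $\mathcal F=\mathcal F(c,K)$ consist of all nondecreasing $f:[-c,c]\to[-K,K]$. No one-sided continuity is imposed. The log likelihood is

$$\ell(f)=\sigma^{-2}\Big\{\int f\,dX-\tfrac12\int f^2\,dt\Big\},$$

where the first integral is defined by parts.

For a continuous $x$ on an interval $J$, let $S_Jx$ be the right derivative of its greatest convex minorant on $J$. Let $\hat f$ be $S_{[-c,c]}X$ truncated at $\pm K$, extended to $c$ by its left limit. Put

$$\bar f=E\hat f,\qquad Q(f)=2\{\ell(\hat f)-\ell(f)\},\qquad \Lambda(\theta)=\inf\{Q(f):f\in\mathcal F,\ Lf=\theta\}.$$

Let $\hat f_n$ maximize $\ell$ over the members of $\mathcal F$ that are constant on each of $n$ equal cells.

**LEMMA 3.1.** *The function $\hat f$ maximizes $\ell$ on $\mathcal F$, and*

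$$Q(f)\ge\sigma^{-2}\int(f-\hat f)^2,\qquad f\in\mathcal F. \tag{3.1}$$

*The function $\Lambda$ is convex and lower semicontinuous, and $Q(\hat f_n)\to0$. For each $t\in(-c,c)$, $\hat f_n(t)\to\hat f(t)$ almost surely, and $\bar f$ is continuous at $t$.*

**Proof.** For $f\in\mathcal F$ we have $|\int f\,dx|\le4K\|x\|_\infty$. Approximating $X$ by smooth functions therefore shows that $\ell$ is continuous on $\mathcal F$ under almost everywhere convergence.

By the classical description of isotonic regression [17], $\hat f_n$ is the truncated slope of the convex minorant of the linear interpolant of $X$. These minorants converge uniformly, so $\hat f_n\to\hat f$ wherever the limiting slope is continuous. Comparing $\hat f_n$ with the cell averages of any $f\in\mathcal F$ gives $\ell(\hat f)\ge\ell(f)$. Expanding $\ell$ along the segment from $\hat f$ to $f$ gives (3.1).

Convexity of $\Lambda$ follows from that of $Q$. Lower semicontinuity follows from Helly's selection theorem, which gives convergence at every point and hence convergence of $Lf$. Finally, by the local law of the iterated logarithm, a fixed interior $t$ is almost surely not a point of contact with the minorant. The slope is then constant near $t$, and the last assertions follow. □

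Thus the likelihood ratio statistic for a true hypothesis is $2\log\lambda=\Lambda(Lf_0)$.

### 3.2. Extension to $\mathbb R$ in the canonical case

Let $X(t)=W(t)+t^2$ and $f_{can}(t)=2t$. In this subsection $\hat F$ is the greatest convex minorant of $X$ on $\mathbb R$, $\hat f$ is its right derivative, and $H=X-\hat F$. The process $H\ge0$ is stationary and $\int H\,d\hat f=0$. The function $\hat f$ is a step function tending to $\pm\infty$ at $\pm\infty$; see [9] and [18]. Write $\Lambda_c$ for the statistic based on $\mathcal F(c,5c)$.

**THEOREM 3.1.** *Let the $\mu_j$ have compact support, and let $\theta=Lf$ for some nondecreasing $f:\mathbb R\to\mathbb R$. Almost surely, the functional*

$$Q_\infty(f)=\int(f-\hat f)^2\,dt+2\int H\,df$$

*has a minimizer $\hat f_0$ among nondecreasing $f$ with $Lf=\theta$. It is unique up to Lebesgue null sets and equals $\hat f$ outside a bounded set. For all sufficiently large $c$, $\Lambda_c(\theta)=Q_\infty(\hat f_0)$. If $\theta=0$, this common value is*

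$$\int(\hat f^2-\hat f_0^2)\,dt. \tag{3.2}$$

For $Lf=f(0)$, formula (3.2) is Theorem 5.1 of [18].

**Proof.** Let $[-b,b]$ contain the supports. Modifying a feasible function outside $[-b,b]$ shows that the infimum is finite. A minimizing sequence is monotone and locally bounded in $L_2$, so it is locally uniformly bounded. Helly's theorem and lower semicontinuity give a minimizer, and strict convexity gives uniqueness.

Take a jump point $t_1>b$ of $\hat f$ with $\hat f(t_1)\ge\hat f_0(b)$. Replace $\hat f_0$ by $\min\{\hat f_0,\hat f(t_1)\}$ to the left of $t_1$, and by $\hat f$ from $t_1$ on. Since $H(t_1)=0$, this preserves feasibility and does not increase $Q_\infty$. The left side is treated in the same way. Hence $\hat f_0=\hat f$ outside a bounded set.

Choose jump points $t_-<-b$ and $t_+>b$ strictly beyond this set. Let $\ell_J$ be the log likelihood on $J=[t_-,t_+)$. If $f=\hat f$ off $J$, integration by parts gives $Q_\infty(f)=2\{\ell_J(\hat f)-\ell_J(f)\}$.

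For a bounded nondecreasing $f$ on $J$, the function $\hat f_0+\epsilon(f-\hat f_0)1_J$ is nondecreasing for small $\epsilon>0$, because $\hat f_0$ jumps at $t_\pm$. By concavity, $\hat f_0$ therefore maximizes $\ell_J$ over all such $f$ with $Lf=\theta$. Likewise $\hat f$ maximizes $\ell_J$ without the constraint.

A convex minorant splits at its contact points. So for large $c$ the maximizer over $\mathcal F(c,5c)$ equals $\hat f$ on $J$, and it separately maximizes the likelihood on each of the two remaining intervals. Replacing it by $\hat f_0$ on $J$ gives the constrained maximizer. This proves $\Lambda_c(\theta)=Q_\infty(\hat f_0)$.

If $\theta=0$, all positive multiples of $\hat f_0$ are feasible on $J$. Differentiating in the multiple gives $2\ell_J(\hat f_0)=\int_J\hat f_0^2$. The same holds for $\hat f$, and (3.2) follows. □

## 4. Gaussian means under a convex constraint

### 4.1. The finite-dimensional problem

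Let $Y\sim N(y_0,I_n)$. Let $\mathcal C\subset\mathbb R^n$ be nonempty, closed and convex, with projection $\Pi$, and let $L:\mathbb R^n\to\mathbb R^k$ be linear. Put

$$Q_z(u)=|z-u|^2-|z-\Pi z|^2,\qquad\Lambda_z(\theta)=\inf\{Q_z(u):u\in\mathcal C,\ Lu=\theta\},\qquad\bar\theta=EL\Pi Y.$$

**THEOREM 4.1.**

*(i) $\Lambda_Y(\bar\theta)$ satisfies the Wilks inequalities of order $k$.*

*(ii) For every bounded $\mathcal C$-valued random vector $\check u$,*

$$E\Lambda_Y(EL\check u)\le k+EQ_Y(\check u).$$

*(iii) For $k=1$, the supremum of $P\{\Lambda_Y(\bar\theta)>x_{1,\alpha}\}$ over all $n,y_0,\mathcal C,L$ is $\alpha+(\frac18+o(1))\alpha^3$ as $\alpha\to0$.*

The following lemma reduces the proof to $k$ dimensions.

**LEMMA 4.1.** *Let $T:\mathbb R^n\to\mathbb R^k$ be Lipschitz, or bounded and measurable. On a suitable probability space one can write $Y=m+A\xi$, where $A$ is a random $n\times k$ matrix of operator norm at most one, $\xi\sim N(0,I_k)$ is independent of $(m,A)$, and*

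$$E\{T(Y)\mid m,A\}=ET(Y)\quad\text{almost surely}.$$

**Proof.** Assume $n>k$, since otherwise there is nothing to prove. Let $\Theta(m,\Sigma)$ be the mean of $T$ under $N(m,\Sigma)$. Fix $0<\eta<1/2$, put $h=\eta^2$, and start from $(m_0,\Sigma_0)=(y_0,I)$.

Suppose that $\Sigma_i$ has $k+1$ eigenvalues greater than $\eta$. The function $\Theta(\cdot,\Sigma_i)$ is smooth along the span of the corresponding eigenvectors and takes values in $\mathbb R^k$. So we can measurably choose a unit vector $v$ in this span along which its derivative at $m_i$ vanishes. With a new standard normal variable $\zeta$, set

$$m_{i+1}=m_i+h\zeta v,\qquad\Sigma_{i+1}=\Sigma_i-h^2vv^T\succeq(\eta/2)vv^T.$$

If $\Sigma_i$ has at most $k$ eigenvalues greater than $\eta$, stop. The trace falls by $h^2$ at each step, so there are at most $n/h^2$ steps.

Averaging $N(m_{i+1},\Sigma_{i+1})$ over $\zeta$ gives $N(m_i,\Sigma_i)$. Hence $\Theta(m_i,\Sigma_i)$ is a martingale. The function $p(s)=\Theta(m_i+sv,\Sigma_{i+1})$ is the convolution of a bounded or Lipschitz function with $N(0,\eta/2)$. Thus $|p''|\le C/\eta$, where $C$ depends only on $T$. The choice of $v$ says that $Ep'(h\zeta)=0$. Two applications of the Gaussian Poincaré inequality bound the conditional mean square of the martingale increment by $C^2h^4/\eta^2$. The final state $(m^\eta,\Sigma^\eta)$ therefore satisfies

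$$E|\Theta(m^\eta,\Sigma^\eta)-ET(Y)|^2\le C^2n\eta^2.$$

Draw $Y^\eta$ from $N(m^\eta,\Sigma^\eta)$. Its unconditional law is that of $Y$, and $E|m^\eta-y_0|^2\le n$. Along a sequence $\eta\to0$, the triple $(Y^\eta,m^\eta,\Sigma^\eta)$ converges in law to some $(Y,m,\Sigma)$. In the limit $\Sigma\preceq I$ has rank at most $k$, and $Y$ is conditionally $N(m,\Sigma)$.

For bounded continuous $F$, the last display gives $E[\{T(Y^\eta)-ET(Y)\}F(m^\eta,\Sigma^\eta)]\to0$. Since the law of $Y^\eta$ is fixed, we may approximate $T$ in $L_1$ by bounded continuous functions and pass to the limit. This gives $E\{T(Y)\mid m,\Sigma\}=ET(Y)$. Finally choose $A$ as a measurable function of $\Sigma$ with $AA^T=\Sigma$. □

### 4.2. Proof of Theorem 4.1

The function $g(z)=\sup_{u\in\mathcal C}\{2\langle z,u\rangle-|u|^2\}$ is convex, and its gradient $2\Pi z$ is 2-Lipschitz. Also $Q_z(u)=g(z)-2\langle z,u\rangle+|u|^2$. In particular,

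$$Q_z(\Pi z')=g(z)-g(z')-\langle\nabla g(z'),z-z'\rangle\le|z-z'|^2. \tag{4.1}$$

*Step 1: reduction, and part (ii).* Fix $(m,A)$ with $\|A\|\le1$, and let $Y=m+A\xi$. For a square integrable $\mathcal C$-valued $u=u(\xi)$ with mean $\tilde u$,

$$\begin{aligned}E\{Q_Y(\tilde u)-Q_Y(u)\}&=E\{2\langle A\xi,u-\tilde u\rangle-|u-\tilde u|^2\}\\&\le k-E|\xi-A^T(u-\tilde u)|^2.\end{aligned} \tag{4.2}$$

For (ii), Jensen's inequality allows us to replace $\check u$ by $E(\check u\mid Y)$. Apply Lemma 4.1 to $T=L\check u$. Then $\tilde u=E(\check u\mid m,A)$ lies in $\mathcal C$ and satisfies $L\tilde u=EL\check u$. Averaging (4.2) over $(m,A)$ proves (ii).

For the rest of the proof apply the lemma to $T=L\Pi$. It suffices to prove the upper bounds conditionally on $(m,A)$, so expectations now refer to $\xi$. Put $\tilde u=E\Pi(m+A\xi)$, and for $y\in\mathbb R^k$ put

$$V(y)=\Lambda_{m+Ay}(\bar\theta),\qquad U(y)=Q_{m+Ay}(\tilde u),\qquad q(y)=|y|^2-U(y).$$

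Since $L\tilde u=\bar\theta$, we have $V\le U$. The function $U\ge0$ is convex. Its gradient $2A^T\{\Pi(m+Ay)-\tilde u\}$ is 2-Lipschitz and has mean zero. It follows that $q$ is also convex with 2-Lipschitz gradient. Using (4.2), we obtain

$$E\nabla q(\xi)=0,\qquad Eq(\xi)\ge\tfrac14E|\nabla q(\xi)|^2. \tag{4.3}$$

*Step 2: inequalities (1.2) and (1.3).* Hu's inequality [13] states that

$$\operatorname{Cov}\{F_1(\xi),F_2(\xi)\}\ge\langle E\nabla F_1(\xi),E\nabla F_2(\xi)\rangle$$

for convex $F_1,F_2$. We need it only for functions of at most quadratic growth. If $\psi'$ is Lipschitz, it applies to $q$ and $\psi'(U)$. With (4.3) it gives

$$E\psi(|\xi|^2)-E\psi(U)\ge E\{\psi'(U)q\}\ge E\psi'(U)\,Eq\ge0.$$

A general $\psi'$ is an increasing limit of admissible Lipschitz functions. This proves (1.2).

A convex function with 2-Lipschitz gradient satisfies

$$q(y)\ge q(\xi)+\langle\nabla q(\xi),y-\xi\rangle+\tfrac14|\nabla q(y)-\nabla q(\xi)|^2.$$

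Taking means and using (4.3) gives $q(y)\ge E\{\frac12|\nabla q|^2-\langle\nabla q,\xi\rangle\}\ge-k/2$. This proves (1.3).

*Step 3: inequality (1.4) for $k\ge2$.* In this step $C$ and $\kappa$ denote positive constants that depend only on $k$ and may change from line to line. Put $r^2=x_{k,\alpha}$. By enlarging $C_k$ we may assume that $r$ is large. Define

$$q_0=q-Eq,\qquad D=E|\nabla q|,\qquad G=E\{(1+|\xi|)|\nabla q|\}.$$

If $D=0$, then $q\ge0$ and we are done, so assume $D>0$. By (4.3), $|\nabla q(y)|\le2|y|+2\sqrt k$, and hence $G\le C$. Averaging the tangent inequality at $\xi$ gives $q_0\ge-G$. Applying the tangent inequality once more gives

$$q_0(y)+G\ge\langle\nabla q(z),y-z\rangle_+\qquad\text{for all }y,z. \tag{4.4}$$

For a unit vector $\omega$, let $M(\omega)=\inf\{q_0(s\omega):s\ge\sqrt{r^2-G}\}$, so that $M\ge-G$. If $s\ge0$ and $U(s\omega)>r^2$, then $s^2>r^2+M(\omega)$. The hazard rate of $\chi^2_k$ tends to $1/2$. Hence, with $\omega$ uniform on the sphere,

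$$\alpha^{-1}P(U>r^2)\le1+CG\,P(M<0)-\kappa E\min(M_+,1). \tag{4.5}$$

Let $\epsilon>0$ be small, depending only on $k$. There are two cases.

Suppose first that $G\le\epsilon rD$. For some coordinate $i$, the vector $v=E\{\nabla q\,\operatorname{sign}(\partial_iq)\}$ has length at least $D/k$. Averaging (4.4) over $z=\xi$ yields

$$q_0(y)\ge\tfrac12E|\langle\nabla q,y\rangle|-2G\ge\tfrac12|\langle v,y\rangle|-2G.$$

Thus $M(\omega)\ge G$ whenever $|\langle\omega,v/|v|\rangle|\ge12k\epsilon$. The probability of the other directions tends to zero with $\epsilon$. Since $G\le C$, we can fix $\epsilon$ so that the right side of (4.5) is at most one.

Suppose next that $G>\epsilon rD$. The region $1+|\xi|\le\epsilon r/2$ contributes at most $G/2$ to $G$. The region $|\xi|>r-1/r$ contributes at most $C'r^2\alpha$, with $C'=C'(k)$. If $G\le4C'r^2\alpha$, then (4.5) proves (1.4), because $r^2\le C\log(1/\alpha)$.

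Otherwise the remaining annulus contributes at least $G/4$. Its probability is at most $e^{-\kappa r^2}$. So, with a smaller $\kappa$, it contains a point $z$ with $|\nabla q(z)|\ge Ge^{\kappa r^2}$. In particular $G\le Cre^{-\kappa r^2}$. Let $v$ now be the direction of $\nabla q(z)$. If $\langle\omega,v\rangle\ge1-1/(4r^2)$ and $s\ge\sqrt{r^2-G}$, then $\langle v,s\omega-z\rangle\ge1/(2r)$. By (4.4), $M\ge Gr^k$ on this cap, whose probability is at least $\kappa r^{1-k}$. As $Gr^k\le1$, the right side of (4.5) is at most $1+CG-\kappa Gr\le1$.

*Step 4: inequality (1.4) for $k=1$.* Let $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ refer to the standard normal law $\gamma$. We first show that

$$U(\pm y)\le y^2+2\bar\Phi(y)+4\phi(y)^2,\qquad y\ge1. \tag{4.6}$$

Let $\tilde q(x)=q(x)-q(y)-q'(y)(x-y)$. By (4.3) and Taylor's formula,

$$\begin{aligned}-q(y)\le E\{\tilde q(\xi)+y\tilde q'(\xi)\}={}&\int_y^\infty q''(s)\{\phi(s)-(s-y)\bar\Phi(s)\}\,ds\\&+\int_{-\infty}^yq''(s)\{\phi(s)-(y-s)\Phi(s)\}\,ds.\end{aligned}$$

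Since $0\le q''\le2$, the first integral is at most $2\bar\Phi(y)$. In the second, the term in braces equals $\Phi(s)\{E(s-\xi\mid\xi<s)-y\}$, which is negative for $s\le0$. For $0\le s\le y$ it is at most $\phi(y)-(y-s)/4$, because $|\phi'|\le1/4$ and $\Phi(s)\ge1/2$. So the second integral is at most $4\phi(y)^2$. Reflection gives the bound at $-y$.

Now let $r^2=x_{1,\alpha}$ with $\alpha<1/10$, so that $r>1.64$. Put $\eta=\alpha/r$ and $y_*=r-\eta$. Mills' inequality $\phi(r)\le(r+1/r)\alpha/2$ gives

$$\phi(y_*)\le e^\alpha\phi(r)\le0.76\,\alpha r.$$

Also $r\phi(y_*)\le0.19$. Consequently

$$2\bar\Phi(y_*)+4\phi(y_*)^2\le\alpha+1.52\alpha^2+0.58\alpha<2\alpha-\eta^2=r^2-y_*^2.$$

By (4.6) and convexity, $V\le U\le r^2$ on $[-y_*,y_*]$.

To enlarge this interval, consider $T_0(y)=L\Pi(m+Ay)-\bar\theta$. This function is continuous and has $\gamma$-mean zero. Let $\pi$ be a probability measure with finite variance and $\int T_0\,d\pi=0$. Then $\int\Pi(m+As)\,d\pi(s)$ is feasible, so (4.1) gives

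$$V(y)\le\int(y-s)^2\,d\pi(s). \tag{4.7}$$

Put $\rho=2r-\eta$. Suppose that $T_0(a)=0$ for some $|a|\le\rho$. By (4.7), $V\le r^2$ on $[a-r,a+r]$, which meets $[-y_*,y_*]$. The union of these two intervals contains an interval of length $2r$ whose centre is within $\eta$ of zero. Therefore

$$P(V>r^2)\le\bar\Phi(r-\eta)+\bar\Phi(r+\eta)\le\alpha+\eta^2y_*\phi(y_*)\le\alpha+\alpha^3. \tag{4.8}$$

Suppose instead that $T_0$ has no zero in $[-\rho,\rho]$, say $T_0<0$ there. Let $J=[r/2,r]$. Since $\int_J|T_0|\,d\gamma\le\int(T_0)_+\,d\gamma$, we can take $\pi$ proportional to $\gamma|_J+p\,\gamma|_{\{T_0>0\}}$ for some $p\in[0,1]$. The function $\bar\Phi(s)e^{s^2/2}$ decreases on $[0,\infty)$. This gives $\gamma(J)\ge\bar\Phi(r)$ and $\bar\Phi(\rho)\le0.03\,\bar\Phi(r)$. For $y\in J$, (4.7) now yields

$$V(y)\le\frac{r^2}4+\frac{2\bar\Phi(\rho)(r^2+\rho^2+2)}{\gamma(J)}\le\frac{r^2}4+0.36\,r^2<r^2.$$

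The same argument applies to $-J$. Thus $V\le r^2$ on $[-r,r]$, and $P(V>r^2)\le\alpha$. This completes (i).

*Step 5: part (iii).* As $\alpha\to0$, we have $\phi(r)\sim\alpha r/2$ and $2\bar\Phi(y_*)+4\phi(y_*)^2\sim\alpha$. So for fixed $\epsilon\in(0,1)$ and small $\alpha$, Step 4 also works with $\eta=(1+\epsilon)\alpha/(2r)$. Then (4.8) gives the bound $\alpha+\{(1+\epsilon)^2/8+o(1)\}\alpha^3$.

For the lower bound take $Y\sim N(0,1)$, $\mathcal C=[-r,\infty)$ and $Lu=u$. Then $\bar\theta=E(Y-r)_+\sim\alpha/(2r)$. The statistic exceeds $r^2$ exactly when $|Y-\bar\theta|>r$. This event has probability

$$\alpha+(1+o(1))\,\bar\theta^2r\phi(r)=\alpha+(\tfrac18+o(1))\alpha^3.\qquad\square$$

### 4.3. Passage to white noise

We return to the setting of Section 3.1.

**THEOREM 4.2.** *For every bounded $f_0$ and every $\sigma>0$, the variable $\Lambda(L\bar f)$ satisfies the Wilks inequalities of order $k$. If $\check f$ is a random member of $\mathcal F$ whose mean is continuous on $(-c,c)$, then*

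$$E\Lambda(LE\check f)\le k+EQ(\check f). \tag{4.9}$$

**Proof.** On step functions with $n$ cells, the problem is that of Theorem 4.1, with $Y$ the vector of standardized increments of $X$. Call its statistic $\Lambda^{(n)}$, and put $\theta_n=EL\hat f_n$. By Lemma 3.1 and bounded convergence, $\theta_n\to L\bar f$. Also $\Lambda\le\Lambda^{(n)}+Q(\hat f_n)$. Lower semicontinuity gives

$$\Lambda(L\bar f)\le\liminf_n\Lambda^{(n)}(\theta_n).$$

Fatou's lemma transfers (1.2)–(1.4).

For (4.9), apply Theorem 4.1(ii) to the cell averages $\check f_n$ of $\check f$. Continuity of the mean gives $LE\check f_n\to LE\check f$. On $\mathcal F$, the functional $Q$ is bounded by a multiple of $1+\|X\|_\infty$, so $EQ(\check f_n)\to EQ(\check f)$. The same limiting argument finishes the proof. □

## 5. Monotone function estimation for small $\sigma$: the bias and its removal

Fix $K>0$, $B\ge1$, $0<\beta\le1$ and $0<\tau<1$. Let $\mathcal H_\beta$ be the class of differentiable $f_0\in\mathcal F(1,K)$ such that

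$$1/B\le f_0'\le B,\qquad|f_0'(s)-f_0'(t)|\le B|s-t|^\beta.$$

Put $N=\sigma^{-2/3}$. Replace $X(t)$ by $N^2X(t/N)$ and each $f(t)$ by $Nf(t/N)$. This leaves likelihood ratios unchanged. The rescaled model has unit noise on $[-N,N]$ and parameter set $\mathcal F(N,KN)$. The bounds on $f_0'$ are unchanged, and its Hölder constant becomes $BN^{-\beta}$.

We use this scale throughout the section and take $N$ large. Constants depend only on $K,B,\beta,\tau$. A quantity is *negligible* if it is $O(N^{-p})$ for every $p$. Put

$$w=\lceil6B\log N\rceil,\qquad I=[-\tau N,\tau N],\qquad I'=[-\tfrac{1+\tau}2N,\tfrac{1+\tau}2N].$$

### 5.1. Comparison and localization

**LEMMA 5.1.** *Let $x$ be continuous and $G$ continuously differentiable on a compact interval $J$.*

*(i) If $J'\subset J$ is a compact interval, then $dS_Jx\le dS_{J'}x$ on the interior of $J'$.*

*(ii) For $p=2$ and $p=\infty$, $\|S_J(x+G)-S_Jx\|_p\le\|G'\|_p$. If $G$ is convex, then $dS_Jx\le dS_J(x+G)$.*

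**Proof.** The mass that $dS_Jx$ gives to a set is the Lebesgue measure of the slopes $a$ for which $x(t)-at$ attains its minimum over $J$ in that set. This proves (i).

Discrete isotonic regression is a continuous, piecewise linear map, and each of its pieces averages over consecutive blocks. The change caused by adding a vector to the data is therefore a convex combination of block averages of that vector. Block averaging does not increase either norm, and it preserves monotonicity. Letting the mesh tend to zero proves (ii). □

Let $\Omega$ be the event that $|W(s)-W(s')|\le\log N$ for all $s,s'\in[-N,N]$ with $|s-s'|\le1$. Its complement has negligible probability.

Suppose that $x=W+\int f$ with $1/(2B)\le f'\le2B$, and that $t\in J\subset[-N,N]$. On $\Omega$, any minimizer $s\in J$ of $x(s)-f(t)s$ satisfies

$$(s-t)^2/(4B)\le(1+|s-t|)\log N,$$

and hence $|s-t|<w$. Apply this at each point of $[t-w,t+w]$. It shows that, on $\Omega$, if $[t-2w,t+2w]\subset J\subset[-N,N]$, then

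$$f(t-w)\le S_Jx(t)\le f(t+w),\quad\text{and $S_Jx(t)$ does not depend on }J. \tag{5.1}$$

In particular, on $\Omega$ the truncation in $\hat f$ has no effect near $I'$. Let $H$ be $X$ minus its convex minorant on $[-N,N]$. Comparison with the supporting line of slope $f_0(t)$ also gives

$$0\le H(t)\le(1+w)\log N\quad\text{on }\Omega. \tag{5.2}$$

For $a\in[1/(2B),2B]$, put $X_a(t)=W(t)+at^2/2$. Define a random measure on $\mathbb R$ by

$$\nu_a(\cdot)=\int_{\mathbb R}\big(dS_{[u-3w,u+3w]}X_a\big)\big(\cdot\cap(u,u+1]\big)\,du.$$

It is stationary jointly with the increments of $W$. Its restriction to a set depends only on the increments within distance $3w+1$ of that set. Since $|S_Jx(t)|\le\operatorname{osc}_J(x)/\operatorname{dist}(t,\partial J)$, each moment of $\nu_a[0,1]$ is bounded by a power of $w$.

Reflection about $t$ shows that

$$ES_{[t-3w,t+3w]}X_a(t)=at. \tag{5.3}$$

The intensity of $\nu_a$ is $E\{S_JX_a(1)-S_JX_a(0)\}$, where $J=[-3w,3w]$. By (5.1) and (5.3), it differs negligibly from $a$.

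We also need to control $\nu_a$ off $\Omega$. As measures on $[-N,N]$,

$$E\big[1_{\Omega^c}\{1+\nu_a[t-10w,t+10w]\}\,\nu_a(dt)\big]\le\varepsilon_N\,dt, \tag{5.4}$$

with $\varepsilon_N$ negligible. To see this, enlarge $\Omega^c$ to the corresponding event for the interval $[t-2N,t+2N]$. The left side then becomes a translation invariant measure. Its mass on $[0,1]$ is negligible by the Cauchy–Schwarz inequality.

### 5.2. The bias

**LEMMA 5.2.** *If $f_0\in\mathcal H_\beta$, then on the present scale $\bar f$ is Lipschitz on $I'$, and almost everywhere there*

$$|\bar f-f_0|+|\bar f'-f_0'|\le Cw^2N^{-\beta}.$$

**Proof.** Fix $t\in I'$, and put $a=f_0'(t)$, $J=[t-3w,t+3w]$ and $\epsilon=B(3w/N)^\beta$. Then $|f_0'-a|\le\epsilon$ on $J$. On $(t-1,t+1)$, Lemma 5.1 and (5.1) give

$$\nu_{a-\epsilon}\le d\hat f\le\nu_{a+\epsilon}\ \text{ on }\Omega,\qquad0\le d\hat f\le\nu_B\ \text{ always}.$$

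Taking means and using (5.4) proves the Lipschitz property and the bound on $\bar f'$.

Lemma 5.1(ii) also gives

$$|S_JX(t)-f_0(t)-\{S_JX_a(t)-at\}|\le3w\epsilon.$$

On $\Omega$ we have $\hat f(t)=S_JX(t)$, and $\Omega^c$ contributes negligibly to the means. Now (5.3) gives the bound on $\bar f-f_0$. □

### 5.3. Changing the mean at a bounded cost in likelihood

A deterministic correction to $\hat f$ would generally destroy monotonicity. We instead change the heights of its jumps. Each change is cancelled a short distance away, by jumps that are independent of it.

**LEMMA 5.3.** *Let $f_0\in\mathcal H_\beta$ and $C_0>0$. Let $b$ be a Lipschitz function supported within distance one of $I$, with $|b|,|b'|\le\rho=C_0N^{-1/2}w^{-3}$. For large $N$ there is a random $\check f\in\mathcal F(N,KN)$ such that*

$$E\check f=\bar f+b,\qquad EQ(\check f)\le C.$$

*Here $C$ and the threshold for $N$ may also depend on $C_0$.*

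**Proof.** Let $\nu$ be $\nu_{1/B}$ divided by its intensity, so that $E\nu$ is Lebesgue measure. On $\Omega$, Lemma 5.1 and (5.1) give $\nu\le2B\,d\hat f$ on $I'$.

For integers $j$, put $b_j(t)=b(t)(1-|t-j|)_+$. Then $b=\sum_jb_j$. We take versions of $b_j'$ that are bounded by $2\rho$ and vanish off $[j-1,j+1]$. With $J_j=[j+8w,j+8w+1]$, define

$$v_j(t)=\nu\big(J_j\cap(t,\infty)\big)\int_{(-\infty,t]}b_j'\,d\nu,\qquad v=\sum_jv_j.$$

The two factors are independent. Hence $Ev_j(t)=|J_j\cap(t,\infty)|\,b_j(t)=b_j(t)$, and $Ev=b$. The function $v_j$ vanishes off $[j-1,j+8w+1]$, and

$$dv_j=\nu(J_j)\,b_j'\,d\nu-\Big(\int b_j'\,d\nu\Big)1_{J_j}\,d\nu.$$

It follows that

$$|dv|(dt)\le C\rho\,\nu[t-10w,t+10w]\,\nu(dt). \tag{5.5}$$

On $\Omega$, (5.1) bounds the $\nu$-mass of any subinterval of $I'$ of length $20w$ by $Cw$. So on $\Omega$ we have $|v|\le C\rho w^3$ and, for large $N$, $|dv|\le d\hat f$. Thus $f^*=\hat f+v1_\Omega$ is nondecreasing. It equals $\hat f$ near the endpoints, so it belongs to $\mathcal F(N,KN)$. Since $H$ vanishes on the support of $d\hat f$, integration by parts gives

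$$Q(f^*)=1_\Omega\Big\{\int v^2\,dt+2\int H\,dv\Big\}=1_\Omega\int v^2\,dt\le CN\rho^2w^6\le C.$$

The mean of $f^*$ is $\bar f+b-e$, where $e=E(v1_{\Omega^c})$. By (5.4) and (5.5), $e$ has a negligible Lipschitz constant. It is supported inside $I'$, where $\bar f'\ge1/(2B)$ by Lemma 5.2. So the deterministic function $h=\bar f+b+(N^4-1)e$ belongs to $\mathcal F(N,KN)$. Every member of this class has $EQ\le CN^3$. The function

$$\check f=(1-N^{-4})f^*+N^{-4}h$$

has mean exactly $\bar f+b$, and convexity of $Q$ gives $EQ(\check f)\le C$. □

## 6. The Likelihood Ratio Statistic

We state the results on the original scale.

**THEOREM 6.1.** *Observe (1.1) on $[-1,1]$, with parameter set $\mathcal F(1,K)$. Let $1/2<\beta\le1$. There are $C$ and $\sigma_0>0$, depending only on $K,B,\beta,\tau$, such that the following holds. For all $\sigma<\sigma_0$, all $f_0\in\mathcal H_\beta$, all $k$, and all finite signed measures $\mu_1,\dots,\mu_k$ on $[-\tau,\tau]$, the likelihood ratio statistic for $Lf=Lf_0$ satisfies*

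$$2\log\lambda\le V+R.$$

*Here $V$ satisfies the Wilks inequalities of order $k$, $R\ge0$, and*

$$ER\le Ck\,\sigma^{(2\beta-1)/3}\log^5(1/\sigma).$$

*In particular, for fixed $k$ and $\alpha<1/10$,*

$$\limsup_{\sigma\to0}\ \sup_{f_0,\mu_1,\dots,\mu_k}P(2\log\lambda>x_{k,\alpha})\le\alpha+e_k(\alpha). \tag{6.1}$$

**Proof.** Work on the scale of Section 5. Put $M=N^{\beta-1/2}w^{-5}$, which exceeds one for large $N$. Define

$$b(t)=M\{1-\operatorname{dist}(t,I)\}_+\{f_0(t)-\bar f(t)\}.$$

By Lemma 5.2, $b$ satisfies the assumptions of Lemma 5.3. With $\theta_1=L(\bar f+b)$, inequality (4.9) therefore gives $E\Lambda(\theta_1)\le k+C$.

The measures are supported in $I$, so

$$Lf_0=(1-M^{-1})L\bar f+M^{-1}\theta_1.$$

By convexity,

$$\Lambda(Lf_0)\le\Lambda(L\bar f)+M^{-1}\Lambda(\theta_1).$$

Take the two terms on the right as $V$ and $R$. Theorem 4.2 applies to $V$, and $ER\le(k+C)/M$ is the stated bound. Markov's inequality and the continuity of $e_k$ give (6.1). □

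Thus $x_{k,\alpha}+k/2$ is an asymptotically valid critical value, uniformly over the functions and measures in the theorem. So is $x_{k,\alpha'}$ whenever $\alpha'<1/10$ and $\alpha'+e_k(\alpha')\le\alpha$. Since $P(\chi_1^2>3.85)<0.0498$, this justifies the value given in Section 1. The measures may depend on $\sigma$ in any way.

In the canonical model there is no remainder. Let $\mathbb D_L$ be the statistic $Q_\infty(\hat f_0)$ of Theorem 3.1 for $\theta=Lf_{can}$.

**THEOREM 6.2.** *For any $k$ finite signed measures with compact support, $\mathbb D_L$ satisfies the Wilks inequalities of order $k$. There is a sequence of such $L$ for which $\mathbb D_L\to_d\chi_k^2$. Consequently, for every $\psi$ as in (1.2),*

$$\sup_LE\psi(\mathbb D_L)=E\psi(\chi_k^2).$$

**Proof.** The canonical problem over $\mathcal F(c,5c)$ is the rescaled problem of Section 5 with $N=c$, $K=5$, $B=2$ and $\beta=1$. For large $c$ the supports lie in $[-c/2,c/2]$. Theorem 6.1 gives $\Lambda_c(Lf_{can})\le V_c+R_c$ with $ER_c\to0$. Along a subsequence $R_c\to0$ almost surely. By Theorem 3.1, $\mathbb D_L\le\liminf V_c$ along this subsequence, and Fatou's lemma proves the first assertion.

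For the second, take smooth, compactly supported, orthonormal functions $g_1,\dots,g_k$. Let $\mu_j$ have density $g_{j,n}(t)=n^{-1/2}g_j(t/n)$. In the notation of Section 3.2, put

$$Z_j=\int g_{j,n}(\hat f-f_{can})\,dt=\int g_{j,n}\,dW+\int g_{j,n}'H\,dt.$$

We have $EH(t)=EH(0)\le-E\min X<\infty$ and $\|g_{j,n}'\|_1\to0$. Hence $Z\to_dN(0,I_k)$. Bessel's inequality gives $\mathbb D_L\ge|Z|^2$. Since $E\mathbb D_L\le k\le\liminf E|Z|^2$, the difference tends to zero in $L_1$. So $\mathbb D_L\to_d\chi^2_k$, and the last assertion follows from Fatou's lemma. □

The chi-square law is also attained in Theorem 6.1. For smooth densities the proof uses the familiar closeness of $X$ to its convex minorant. The uniform bound then removes the smoothness assumption.

**COROLLARY 6.1.** *In Theorem 6.1, fix $f_0$, and let the $\mu_j$ have fixed, linearly independent densities in $L_2[-\tau,\tau]$. Then $2\log\lambda\to_d\chi^2_k$ as $\sigma\to0$.*

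**Proof.** We may take the densities $g_j$ orthonormal. Put $Z_\sigma(g)=\sigma^{-1}\int g(\hat f-f_0)$. For smooth $g$ supported in $(-\tau,\tau)$, on $\Omega$ we have

$$Z_\sigma(g)=\int g\,dW+\sigma^{-1}\int g'H\,dt.$$

On the original scale (5.2) reads $H\le C\sigma^{4/3}\log^2(1/\sigma)$, so the last term tends to zero.

By (3.1) and Theorem 6.1 with $k=1$, $EZ_\sigma(g)^2\le(1+o(1))\|g\|_2^2$ for all $g\in L_2[-\tau,\tau]$. By approximation, $Z_\sigma(g)\to\int g\,dW$ in probability for all such $g$. Finally, $2\log\lambda\ge\sum_jZ_\sigma(g_j)^2$ and $\limsup E(2\log\lambda)\le k$. We conclude as in Theorem 6.2. □

The next result shows that for $\beta<1/2$ no fixed critical value is uniformly valid.

**PROPOSITION 6.1.** *Let $0<\beta<1/2$, $B=3$, $K=5$ and $\tau=1/2$. There are $f_0\in\mathcal H_\beta$ and a signed measure on $[-\tau,\tau]$, both depending on $\sigma$, for which $2\log\lambda\to\infty$ in probability under the null hypothesis.*

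**Proof.** Use the scale of Section 5. Choose a smooth $g_0\ne0$ supported in $(0,1)$, with integral zero and $|g_0'|,|g_0''|\le1$. Let $g(t)=\sum_jg_0(t-j)$, summed over the integers $j$ with $[j,j+1]\subset I$. Then $\|g\|_2^2\asymp N$. Take $\epsilon=N^{-\beta}$, $f_0=f_{can}+\epsilon g$ and $d\mu=g\,dt$. On the original scale $f_0\in\mathcal H_\beta$. Let $\hat f_*$ be the estimator for the drift $f_{can}$ and the same $W$.

With a probability $p>0$ that does not depend on $j$ or $N$, the path $X_3$ on $[j,j+1]$ lies strictly above its chord over $[j-1,j+2]$. Both observed paths differ from $X_3$ by concave functions, so they then lie above their own chords. On this event $\hat f$ and $\hat f_*$ are constant on $[j,j+1]$, and that interval contributes nothing to $\int g(\hat f-\hat f_*)$.

By Lemma 5.1, $\|\hat f-\hat f_*\|_2\le\epsilon\|g\|_2$. The Cauchy–Schwarz and Jensen inequalities therefore give

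$$E\int g(\hat f-\hat f_*)\le\epsilon\sqrt{1-p}\,\|g\|_2^2.$$

Lemma 5.2 with exponent one gives $E\int g(\hat f_*-f_{can})=O(w^2)$. Hence, for some $\kappa>0$ and all large $N$,

$$E\int g(\hat f-f_0)\le-\kappa N^{1-\beta}.$$

By (3.1) and Theorem 4.2, the variance of $\int g\hat f$ is at most $\|g\|_2^2=O(N)$. Since $\beta<1/2$, Chebyshev's inequality shows that

$$2\log\lambda\ge\|g\|_2^{-2}\Big\{\int g(\hat f-f_0)\Big\}^2\to\infty$$

in probability. □

## 7. Some Open Problems

1. Is $\mathbb D_L$ stochastically smaller than $\chi^2_k$ for every $L$? We have proved only (1.2)–(1.4). By Theorem 4.1(iii), a proof would have to use more than convexity of the parameter set.
2. For general convex constraints and $k\ge2$, what is the true order of the excess in (1.4)? Can it be bounded by a term of order $o(\alpha)$ that does not depend on $k$?
3. Does (6.1) hold for current status data and the other models of [1]? Lemma 4.1 uses Gaussian noise, and a transfer argument would have to be uniform in the measures.
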